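# A Short Convergence Proof for Heterogeneous Distributed Zeroth-Order Nonconvex Optimization with Communication Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents have unrelated cost functions, the variance of a two-point gradient estimator has no a priori bound. Wang, Yi, Hong, and Liwang proved that their compressed primal–dual algorithm HEDZOC nevertheless attains the linear speedup rate $\mathcal O(\sqrt{p/(nT)})$ on nonconvex problems, with $n$ agents, dimension $p$, and $T$ iterations. We give a short, self-contained proof of this theorem. A change of variables turns the dual update into a moving average. A sum of three squares, none involving the cost functions, then controls the communication dynamics for arbitrary gradient inputs. Adding the descent inequality gives one scalar recursion, which bounds the optimality gap and the gradients together. The algorithm, assumptions, and rates are unchanged, and the admissible parameter range is larger. The two companion theorems under the Polyak–Łojasiewicz (P–L) condition follow from the same inequalities.

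**Index Terms:** communication compression, data heterogeneity, linear speedup, nonconvex optimization, zeroth-order optimization.

## I. Introduction

In distributed optimization, $n\ge2$ agents with private, possibly nonconvex costs $f_i$ exchange messages with their neighbors to solve

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)]. \tag{1}
$$

If only values of $F_i$ are available, gradients can be replaced by randomized estimates [2]. Yi et al. [3] combined a two-point estimator with a primal–dual method. They obtained the rate $\mathcal O(\sqrt{p/(nT)})$ under a bound on the dissimilarity $\|\nabla f_i-\nabla f\|$.

Communication can be reduced by compressing the messages. Koloskova et al. [4], [5] analyzed gossip with contractive compressors, and [6], [7] treated a wider class with bounded relative error. The rate of [3] was extended to compressed communication in [8], again under a dissimilarity bound.

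For first-order methods, lower bounds on the costs can replace dissimilarity bounds. See Khaled and Richtárik [9] for stochastic gradient descent, and Huang, Li, and Pu [10] for server-based methods. Wang, Yi, Hong, and Liwang [1] achieved this for a compressed two-point method, HEDZOC. Their main result, [1, Theorem 1], is our subject, and we know of no other proof of it. The later zeroth-order analyses [11], [12] assume bounded dissimilarity, while the later compressed first-order analysis [13] uses a five-term Lyapunov function like that of [1].

### A. Main Contributions

(i) We prove a stability inequality for the compressed primal–dual dynamics that holds for arbitrary inputs (Lemma 1). It replaces the coupled Lyapunov analysis that occupies most of the proof in [1].

(ii) We deduce all three conclusions of [1, Theorem 1] with explicit constants (Theorem 1). As in [1], the leading coefficient is independent of the network, the dimension, and the compressor. No lemma of [1] is invoked.

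(iii) We recover [1, Theorems 2 and 3] without a separate Lyapunov analysis for time-varying stepsizes.

### B. Organization and Notations

Section II compares the two proofs. Sections III and IV state the assumptions and the algorithm. Section V proves four lemmas, and Section VI derives the theorems. Section VII concludes. The Appendix checks that the explicit parameter ranges of [1] lie inside ours, and is not needed for the proofs.

**Notations:** Bold vectors stack the agents' variables, as in $\mathbf x_k=\operatorname{col}(x_{1,k},\dots,x_{n,k})$, and a bar denotes their average. For the graph Laplacian $L$, let $\rho(L)$ and $\rho_2(L)$ be its largest and smallest positive eigenvalues. Put $\mathbf L=L\otimes\mathbf I_p$, $\mathbf E=(\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top)\otimes\mathbf I_p$, $\tilde{\mathbf x}_k=\mathbf E\mathbf x_k$, and $\|x\|_A^2=\langle x,Ax\rangle$. We track four numbers:

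$$
\begin{aligned}
\Delta_k&=\mathbb E f(\bar x_k)-f^*, & N_k&=\mathbb E\|\nabla f(\bar x_k)\|^2,\\
X_k&=\tfrac1n\mathbb E\|\tilde{\mathbf x}_k\|^2, & G_k&=\tfrac1n\mathbb E\|\mathbf g_k\|^2,
\end{aligned}
$$

where $f^*=\inf f$ and $\mathbf g_k$ stacks the gradient estimators. The initial point is deterministic, and $R=\|\mathbf x_0\|^2/n$. As in [1], $\Delta_0$ and $R$ are regarded as $\mathcal O(1)$.

## II. Existing Analysis and Challenges

The Lyapunov function of [1] has five terms, one of them indefinite. It measures the dual variable $v_{i,k}$ against the moving target $-\nabla f_i(\bar x_k)/\gamma_k$. Expanding it therefore mixes gradient increments with compression and estimation errors. The proof then uses a second Lyapunov function and an induction to bound the optimality gap.

With exact gradients, a moving target is useful because it cancels the local gradients. With a two-point estimator, the variance already contains a term of order $p\|\nabla f_i\|^2$, so this cancellation does not improve the rate. We drop the target and treat the whole estimator as an external input. What remains is to prove that the compressed primal–dual dynamics are stable. We do this with a linear combination of the primal and dual variables from whose update the compressed messages cancel.

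Several ingredients come from earlier work. Treating gradients as perturbations of compressed gossip is the approach of [4], [5], where second moments are assumed bounded. Separating consensus from optimization, and changing coordinates in uncompressed primal–dual methods, appear in [14] and [15], respectively. Step (ii) of Lemma 1 is standard [6], [7], and Lemma 2 and the descent estimate are essentially those of [1], [3]. Allowing a potential to grow by a factor $1+\mathcal O(1/T)$ per step is the device of [9], [10]. All the estimates we need are proved below.

## III. Problem Formulation

The following are Assumptions 3–7 of [1].

**Assumption 1.** For every $i$, $f_i^*=\inf f_i>-\infty$.

**Assumption 2.** The weighted communication graph is connected and undirected.

**Assumption 3.** For some $r>0$ and $\delta\in(0,1]$, the possibly random compressor $\mathcal C$ satisfies

$$
\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2,\qquad x\in\mathbb R^p. \tag{2}
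$$

**Assumption 4.** For every $i$ and almost every $\xi_i$, the gradient of $F_i(\cdot,\xi_i)$ is $\ell$-Lipschitz, where $\ell>0$.

**Assumption 5.** For some $\eta_1,\sigma_1\ge0$ and all $i$ and $x$,
$$\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\eta_1^2\|\nabla f_i(x)\|^2+\sigma_1^2 .$$

Put $\eta=\sqrt{1+\eta_1^2}$. Writing $\mathcal C(x)-x=r(\mathcal C(x)/r-x)+(r-1)x$ gives

$$
\mathbb E\|\mathcal C(x)-x\|^2\le\delta_0\|x\|^2,\qquad \delta_0=2r^2(1-\delta)+2(1-r)^2. \tag{3}
$$

By Assumption 4, $f_i$ is $\ell$-smooth and $\nabla f_i=\mathbb E\nabla F_i$. Since $f_i^*\le f_i(x-\nabla f_i(x)/\ell)\le f_i(x)-\|\nabla f_i(x)\|^2/(2\ell)$, we have

$$
\|\nabla f_i(x)\|^2\le2\ell\,(f_i(x)-f_i^*). \tag{4}
$$

## IV. The Algorithm

At iteration $k$, agent $i$ draws a sample $\xi_{i,k}$ and a uniform unit vector $\zeta_{i,k}$. These draws are independent of each other, across agents, and of the past. The agent computes

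$$
g_{i,k}=\frac p{\mu_{i,k}}\big(F_i(x_{i,k}+\mu_{i,k}\zeta_{i,k},\xi_{i,k})-F_i(x_{i,k},\xi_{i,k})\big)\zeta_{i,k} \tag{5}
$$

and broadcasts $q_{i,k}=\mathcal C(x_{i,k}-y_{i,k})$, using fresh randomness in $\mathcal C$. Starting from $\mathbf v_0=\mathbf y_0=\mathbf z_0=\mathbf 0$, HEDZOC [1, Algorithm 1] performs

$$
\begin{aligned}
\mathbf y_{k+1}&=\mathbf y_k+\omega\mathbf q_k,\qquad \mathbf z_{k+1}=\mathbf z_k+\omega\mathbf L\mathbf q_k,\\
\mathbf x_{k+1}&=\mathbf x_k-\alpha_k\beta_k(\mathbf z_k+\mathbf L\mathbf q_k)-\alpha_k(\gamma_k\mathbf v_k+\mathbf g_k),\\
\mathbf v_{k+1}&=\mathbf v_k+\alpha_k\gamma_k(\mathbf z_k+\mathbf L\mathbf q_k).
\end{aligned} \tag{6}
$$

All parameters are positive and are coupled as in [1]:

$$
\beta_k=\epsilon_1\gamma_k,\quad \gamma_k=\frac{\epsilon_2}{\alpha_k},\quad \omega\le\frac1r,\quad \mu_{i,k}\le\mu_k:=\kappa_\mu\sqrt{\frac{p\alpha_k}{n+p}}. \tag{7}
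$$

Define

$$
h=\epsilon_1\epsilon_2\rho_2(L),\quad H=\epsilon_1\epsilon_2\rho(L),\quad b=\frac{\epsilon_2}{\epsilon_1},\quad c=\frac{\omega r\delta}2. \tag{8}
$$

We require the gains to satisfy

$$
16b\le h,\qquad 5H\le c,\qquad 3\delta_0H^2\le c^2. \tag{9}
$$

This holds whenever $\epsilon_1\ge4/\sqrt{\rho_2(L)}$ and $\epsilon_2$ is small enough. As $c\le1/2$, it implies $h\le H\le1/10$. We require the stepsizes to satisfy

$$
\alpha_{k+1}\le\alpha_k\le\bar\alpha:=\min\Big\{\frac1{4p\eta^2\ell},\ \frac h{34\sqrt p\,\eta\ell}\Big\}. \tag{10}
$$

## V. Preliminary Convergence Analysis

Throughout this section, Assumptions 1–5 and conditions (7), (9), and (10) hold. We write $\mathbb E_k$ for expectation given the history before iteration $k$. All second moments below are finite, because the updates grow at most linearly in mean square.

### A. Lyapunov Analysis

Let $\mathbf A=\epsilon_1\epsilon_2\mathbf L$ and $\hat{\mathbf x}_k=\mathbf y_k+\mathbf q_k$. Then $\mathbf E\mathbf A=\mathbf A$ and $h\mathbf E\preceq\mathbf A\preceq H\mathbf E$. The initialization gives $\mathbf z_k=\mathbf L\mathbf y_k$ and $\mathbf E\mathbf v_k=\mathbf v_k$ for all $k$, so (6) yields

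$$
\mathbf x_{k+1}=\mathbf x_k-\mathbf A\hat{\mathbf x}_k-\epsilon_2\mathbf v_k-\alpha_k\mathbf g_k,\qquad
\epsilon_2\mathbf v_{k+1}=\epsilon_2\mathbf v_k+b\mathbf A\hat{\mathbf x}_k. \tag{11}
$$

The term $\mathbf A\hat{\mathbf x}_k$ cancels from the update of

$$\mathbf u_k=\epsilon_2\mathbf v_k+b\tilde{\mathbf x}_k .$$

With $\mathbf d_k=\mathbf x_k-\mathbf y_k$ and $\lambda=6\delta_0H/(5c)$, define

$$
V_k=\frac1n\,\mathbb E\Big[\|\tilde{\mathbf x}_k\|^2+\lambda\|\mathbf d_k\|^2+\frac{12}{hb}\|\mathbf u_k\|^2\Big]\ \ge X_k. \tag{12}
$$

By (9), $\lambda\le2c/(5H)$ and $12b/h\le1$. Hence $V_0\le(2+\lambda)R\le R/h$.

**Lemma 1.** For arbitrary square-integrable inputs $\mathbf g_k$,

$$
V_{k+1}\le\Big(1-\frac b2\Big)V_k-\frac h4X_k+\frac{36}h\alpha_k^2G_k. \tag{13}
$$

*Proof.* Drop the index $k$ and set

$$
\mathbf t=b\tilde{\mathbf x}-\alpha\mathbf g,\qquad
\mathbf s=\epsilon_2\mathbf v+\alpha\mathbf g=\mathbf u-\mathbf t,\qquad
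\mathbf w=\mathbf A\hat{\mathbf x}+\mathbf s,
$$

so that $\mathbf x_{k+1}=\mathbf x-\mathbf w$.

**(i) Consensus error.** By polarization,

$$
\begin{aligned}
2\langle\tilde{\mathbf x},\mathbf A\hat{\mathbf x}\rangle
&=\|\mathbf x\|_{\mathbf A}^2+\|\hat{\mathbf x}\|_{\mathbf A}^2-\|\mathbf x-\hat{\mathbf x}\|_{\mathbf A}^2\\
&\ge h\|\tilde{\mathbf x}\|^2+\frac1H\Big(\frac12\|\mathbf w\|^2-\|\mathbf s\|^2\Big)-H\|\mathbf d-\mathbf q\|^2,
\end{aligned}
$$

where we used $H\|\hat{\mathbf x}\|_{\mathbf A}^2\ge\|\mathbf A\hat{\mathbf x}\|^2=\|\mathbf w-\mathbf s\|^2$. Also, $-2\langle\tilde{\mathbf x},\mathbf s\rangle\le\frac h2\|\tilde{\mathbf x}\|^2+\frac2h\|\mathbf s\|^2$. Since $\mathbf E$ is an orthogonal projection, $\|\tilde{\mathbf x}_{k+1}\|^2\le\|\tilde{\mathbf x}-\mathbf w\|^2$. Expanding this square and using $h\le H\le1/10$ gives

$$
\|\tilde{\mathbf x}_{k+1}\|^2\le\Big(1-\frac h2\Big)\|\tilde{\mathbf x}\|^2+H\|\mathbf d-\mathbf q\|^2-\frac2{5H}\|\mathbf w\|^2+\frac3h\|\mathbf s\|^2. \tag{14}
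$$

**(ii) Compression error.** We have $\mathbf d-\omega\mathbf q=(1-\omega r)\mathbf d+\omega r(\mathbf d-\mathbf q/r)$. Convexity and (2) give

$$\mathbb E\|\mathbf d-\omega\mathbf q\|^2\le(1-2c)\,\mathbb E\|\mathbf d\|^2\le(1-c)^2\,\mathbb E\|\mathbf d\|^2 .$$

Apply $\|a-a'\|^2\le\|a\|^2/(1-c)+\|a'\|^2/c$ to $\mathbf d_{k+1}=(\mathbf d-\omega\mathbf q)-\mathbf w$ to obtain

$$
\mathbb E\|\mathbf d_{k+1}\|^2\le(1-c)\,\mathbb E\|\mathbf d\|^2+\frac1c\,\mathbb E\|\mathbf w\|^2. \tag{15}
$$

**(iii) Dual variable.** By (11), $\mathbf u_{k+1}=\mathbf u-b\mathbf E\mathbf s=(1-b)\mathbf u+b\mathbf E\mathbf t$. By convexity,

$$
\|\mathbf u_{k+1}\|^2\le(1-b)\|\mathbf u\|^2+b\|\mathbf t\|^2. \tag{16}
$$

Take expectations and add (14)–(16) with weights $1$, $\lambda$, and $12/(hb)$. The coefficient of $\mathbb E\|\mathbf w\|^2$ is $\lambda/c-2/(5H)\le0$. By (3), $H\,\mathbb E\|\mathbf d-\mathbf q\|^2\le\frac56c\lambda\,\mathbb E\|\mathbf d\|^2$. Using $\|\mathbf s\|^2\le2\|\mathbf u\|^2+2\|\mathbf t\|^2$, we get

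$$
nV_{k+1}\le\mathbb E\Big[\Big(1-\frac h2\Big)\|\tilde{\mathbf x}\|^2+\Big(1-\frac c6\Big)\lambda\|\mathbf d\|^2+\Big(1-\frac b2\Big)\frac{12}{hb}\|\mathbf u\|^2+\frac{18}h\|\mathbf t\|^2\Big].
$$

Finally, $\|\mathbf t\|^2\le2b^2\|\tilde{\mathbf x}\|^2+2\alpha^2\|\mathbf g\|^2$, and (9) gives $36b^2/h+b/2\le h/4$ and $c/6\ge b/2$. This proves (13). ∎

### B. Bound on the Optimality Gap

Heterogeneity, sampling noise, and smoothing enter through the single constant

$$
B=f^*-\frac1n\sum_{i=1}^nf_i^*+\frac{\sigma_1^2}{4\eta^2\ell}+\kappa_\mu^2\ \ge\kappa_\mu^2 .
$$

**Lemma 2.** The estimator (5) satisfies

$$
\|\mathbb E_kg_{i,k}-\nabla f_i(x_{i,k})\|\le\ell\mu_k, \tag{17a}
$$

$$
G_k\le4p\eta^2\ell^2X_k+8p\eta^2\ell\,(\Delta_k+B). \tag{17b}
$$

*Proof.* Since $\mathbb E\zeta_{i,k}=0$, the divergence theorem gives, as in [2],

$$
\mathbb E_kg_{i,k}=\frac p{\mu_{i,k}}\mathbb E_k\big[f_i(x_{i,k}+\mu_{i,k}\zeta_{i,k})\zeta_{i,k}\big]=\mathbb E_{\hat\zeta}\nabla f_i(x_{i,k}+\mu_{i,k}\hat\zeta),
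$$

with $\hat\zeta$ uniform in the unit ball. Smoothness now gives (17a).

Smoothness also gives $\|g_{i,k}\|\le p|\langle\nabla F_i(x_{i,k},\xi_{i,k}),\zeta_{i,k}\rangle|+p\ell\mu_k/2$. By $\mathbb E[\zeta_{i,k}\zeta_{i,k}^\top]=\mathbf I_p/p$ and Assumption 5,

$$
\mathbb E_k\|g_{i,k}\|^2\le2p\eta^2\|\nabla f_i(x_{i,k})\|^2+2p\sigma_1^2+\tfrac12p^2\ell^2\mu_k^2 .
$$

The last term is at most $p\ell\kappa_\mu^2$, by (7) and (10). By (4),

$$\|\nabla f_i(x_{i,k})\|^2\le2\ell^2\|x_{i,k}-\bar x_k\|^2+4\ell\,(f_i(\bar x_k)-f_i^*).$$

Averaging over $i$ and taking expectations proves (17b). ∎

**Lemma 3.** For every $k\ge0$,

$$
\Delta_{k+1}\le\Delta_k-\frac{\alpha_k}2N_k+2\ell^2\alpha_kX_k+\frac{5p\eta^2\ell^2\alpha_k^2}n(\Delta_k+B), \tag{18a}
$$

$$
V_{k+1}\le\Big(1-\frac b2\Big)V_k-\frac h8X_k+\frac{288p\eta^2\ell\alpha_k^2}h(\Delta_k+B). \tag{18b}
$$

*Proof.* For (18b), insert (17b) into (13) and note that $144p\eta^2\ell^2\alpha_k^2\le h^2/8$ by (10).

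For (18a), averaging (11) gives $\bar x_{k+1}=\bar x_k-\alpha_k\bar g_k$. Let $\bar g_k^\mu=\mathbb E_k\bar g_k$. Conditional independence across agents gives $\mathbb E\|\bar g_k\|^2\le\mathbb E\|\bar g_k^\mu\|^2+G_k/n$. By smoothness, polarization, and $\ell\alpha_k\le1$,

$$
\begin{aligned}
\Delta_{k+1}&\le\Delta_k-\alpha_k\mathbb E\langle\nabla f(\bar x_k),\bar g_k^\mu\rangle+\frac{\ell\alpha_k^2}2\Big(\mathbb E\|\bar g_k^\mu\|^2+\frac{G_k}n\Big)\\
&\le\Delta_k-\frac{\alpha_k}2N_k+\frac{\alpha_k}2\mathbb E\|\bar g_k^\mu-\nabla f(\bar x_k)\|^2+\frac{\ell\alpha_k^2}{2n}G_k .
\end{aligned}
$$

By (17a) and smoothness, $\mathbb E\|\bar g_k^\mu-\nabla f(\bar x_k)\|^2\le2\ell^2(X_k+\mu_k^2)$, and (7) gives $\mu_k^2\le p\alpha_kB/n$. Inserting (17b) and using $4p\eta^2\ell\alpha_k\le1$ proves (18a). ∎

**Lemma 4.** Let $\tau_k=5p\eta^2\ell^2\alpha_k^2\,(1/n+1000\,\ell\alpha_k/h^2)$. For every $K\ge0$,

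$$
\Delta_K+B+\frac12\sum_{k<K}\alpha_kN_k\le\Big(\Delta_0+B+\frac{16\ell^2\alpha_0}hV_0\Big)\exp\Big(\sum_{k<K}\tau_k\Big). \tag{19}
$$

*Proof.* Define

$$
\Psi_k=\Delta_k+B+\frac{16\ell^2\alpha_k}hV_k+\frac12\sum_{j<k}\alpha_jN_j .
$$

Add $16\ell^2\alpha_k/h$ times (18b) to (18a). The terms in $X_k$ cancel. Since $\alpha_{k+1}\le\alpha_k$ and $16\cdot288\le5000$,

$$\Psi_{k+1}\le\Psi_k+\tau_k(\Delta_k+B)\le(1+\tau_k)\Psi_k .$$

Iterating gives (19). ∎

## VI. Main Results

### A. General Nonconvex Setting

For $\epsilon_3>0$ and $\chi\ge0$, put

$$
M(\chi)=(\Delta_0+B+16\ell^2\epsilon_3R\chi)\exp\big(5\eta^2\ell^2\epsilon_3^2(1+1000\,\ell\epsilon_3\chi)\big).
$$

This function is increasing and convex. Its formula does not involve $n$, $p$, $T$, the graph, or the compressor.

**Theorem 1.** Let Assumptions 1–5, (7), and (9) hold. Fix any $\epsilon_3,\kappa>0$, and run (6) with

$$
\alpha_k=\alpha=\epsilon_3\sqrt{\frac n{pT}},\qquad T\ge\max\Big\{\frac{n\epsilon_3^2}{p\bar\alpha^2},\ \frac{n^3}{\kappa^2h^4p}\Big\}. \tag{20}
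$$

Then

$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|^2\le\frac{2(M(0)-B)}{\epsilon_3}\sqrt{\frac p{nT}}+\frac{2M(\kappa)}{\epsilon_3\kappa h^2}\cdot\frac nT, \tag{21a}
$$

$$
\mathbb Ef(\bar x_T)-f^*\le M(\kappa), \tag{21b}
$$

$$
\mathbb E\Big[\frac1n\sum_{i=1}^n\|x_{i,T}-\bar x_T\|^2\Big]\le\frac{2R+576\eta^2\ell\epsilon_3^2M(\kappa)\,n}{hb\,T}. \tag{21c}
$$

These bounds are $\mathcal O(\sqrt{p/(nT)})+\mathcal O(n/T)$, $\mathcal O(1)$, and $\mathcal O(n/T)$, respectively.

*Proof.* Let $\chi=n^{3/2}/(h^2\sqrt{pT})$. Condition (20) says that $\alpha\le\bar\alpha$ and $\chi\le\kappa$. We have $p\alpha^2T=n\epsilon_3^2$, $n\alpha/h^2=\epsilon_3\chi$, and $V_0\le R/h$. Lemma 4 therefore gives

$$
\Delta_K+B+\frac\alpha2\sum_{k<K}N_k\le M(\chi)\le M(\kappa),\qquad 0\le K\le T.
$$

Taking $K=T$ proves (21b) and shows that

$$\frac1T\sum_{k<T}N_k\le\frac{2(M(\chi)-B)}{\epsilon_3}\sqrt{\frac p{nT}} .$$

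By convexity, $M(\chi)\le M(0)+\chi M(\kappa)/\kappa$. Since $\chi\sqrt{p/(nT)}=n/(h^2T)$, (21a) follows.

Finally, iterate (18b) using $\Delta_k+B\le M(\kappa)$:

$$
X_T\le V_T\le\Big(1-\frac b2\Big)^T\frac Rh+\frac{576p\eta^2\ell\alpha^2M(\kappa)}{hb}.
$$

As $(1-b/2)^T\le2/(bT)$, this is (21c). ∎

**Remark 1.** Theorem 1 contains [1, Theorem 1], including its explicit parameter range (see the Appendix). In [1], $\epsilon_3$ is of order $(1+\eta\ell)^{-1}$ and satisfies $8\eta^2\ell^2\epsilon_3^2\le3/4$. The leading coefficient in (21a) is then at most $4\Delta_0/\epsilon_3+20\eta^2\ell^2\epsilon_3B$, which also recovers the order of the coefficient computed in [1].

**Remark 2.** Our range is larger. Any $\epsilon_3>0$ is allowed. Moreover, the conditions of [1] force $H\le c\rho_2(L)/(8\rho(L))$, whereas the upper bounds on $H$ in (9) do not involve the condition number of the graph.

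### B. P–L Setting with Unknown Constant

The proof of the main theorem is complete. We now derive its two companions.

**Assumption 6.** For some $\nu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.

If $f$ is constant, the bounds on $\Delta_T$ below are trivial. Otherwise, (4) applied to $f$ gives $\nu\le\ell$, so we may assume $\nu\alpha_k\le1$. In place of (20), we require, for a fixed $\kappa>0$,

$$
\sum_{k<T}\tau_k\le\kappa,\qquad(2+\lambda)\alpha_0\le\kappa h. \tag{22}
$$

Put $\bar M=e^\kappa(\Delta_0+B+16\ell^2\kappa R)$ and $\phi=1-b/2$. The constants hidden below are independent of $k$ and $T$. They depend on $n$, $p$, the graph, and the compressor only through $h$ and $b$.

**Lemma 5.** Let Assumptions 1–6, (7), (9), (10), and (22) hold. Suppose that $\alpha_j\le(1+k-j)\alpha_k$ whenever $j\le k$. Then, for $k\le T$,

$$
X_k=\mathcal O(\phi^k+p\alpha_k^2), \tag{23a}
$$

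$$
\Delta_{k+1}\le(1-\nu\alpha_k)\Delta_k+5\eta^2\ell^2\bar M\,\frac{p\alpha_k^2}n+\mathcal O(p\alpha_k^3+\phi^k). \tag{23b}
$$

*Proof.* Lemma 4, (22), and $V_0\le(2+\lambda)R$ give $\Delta_k+B\le\bar M$ for $k\le T$. Iterating (18b) proves (23a), because

$$\sum_{j<k}\phi^{k-1-j}\alpha_j^2\le\alpha_k^2\sum_{i\ge0}(i+2)^2\phi^i .$$

Substituting (23a) and $N_k\ge2\nu\Delta_k$ into (18a) proves (23b). ∎

**Theorem 2.** Let Assumptions 1–6, (7), and (9) hold. Take $\alpha_k=\alpha=(T+1)^{-\theta}$ with $\theta\in(1/2,1)$, and $T$ large enough for (10) and (22). Then

$$
X_T=\mathcal O\Big(\frac p{T^{2\theta}}\Big),\qquad
\Delta_T\le\frac{5\eta^2\ell^2\bar M}\nu\cdot\frac p{nT^\theta}+\mathcal O\Big(\frac p{T^{2\theta}}\Big).
$$

*Proof.* The first bound follows from (23a). Iterating (23b) gives

$$
\Delta_T\le\frac{5\eta^2\ell^2\bar M}\nu\cdot\frac{p\alpha}n+\mathcal O(p\alpha^2)+\mathcal O\big(T\max\{1-\nu\alpha,\phi\}^{T-1}\big).
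$$

Since $\theta<1$, the last term decays faster than every power of $T$. ∎

### C. P–L Setting with Known Constant

**Theorem 3.** Let Assumptions 1–6, (7), and (9) hold. Take $\alpha_k=\epsilon_2/(\epsilon_4(k+m))$ with $\vartheta=\nu\epsilon_2/(2\epsilon_4)>2$, and $m\ge1$ large enough that (10) and (22) hold for all $T$. Then, for all $T\ge1$,

$$
X_T=\mathcal O\Big(\frac p{T^2}\Big),\qquad
\Delta_T=\mathcal O\Big(\frac p{nT}\Big)+\mathcal O\Big(\frac p{T^2}\Big)+\mathcal O\Big(\frac{m^\vartheta}{T^\vartheta}\Big).
$$

The coefficient of $p/(nT)$ does not depend on $h$ or $b$. As in [1], one can take $m=\mathcal O(p)$.

*Proof.* Lemma 5 applies because $m\ge1$, and (23a) gives the first bound. Since $\nu\alpha_j=2\vartheta/(j+m)$,

$$\prod_{j=k}^{T-1}(1-\nu\alpha_j)\le\Big(\frac{k+m}{T+m}\Big)^{2\vartheta}.$$

Iterating (23b) and using $k+1+m\le2(k+m)$ gives

$$
(T+m)^{2\vartheta}\Delta_T\le m^{2\vartheta}\Delta_0+4^\vartheta\sum_{k<T}(k+m)^{2\vartheta}\Big(5\eta^2\ell^2\bar M\frac{p\alpha_k^2}n+\mathcal O(p\alpha_k^3+\phi^k)\Big).
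$$

For $s=2,3$, we have $\sum_{k<T}(k+m)^{2\vartheta-s}\le(T+m)^{2\vartheta-s+1}$. Also, $k+m\le m(k+1)$ gives $\sum_k(k+m)^{2\vartheta}\phi^k=\mathcal O(m^{2\vartheta})$. Divide by $(T+m)^{2\vartheta}$ and use $(m/(T+m))^{2\vartheta}\le(m/T)^\vartheta$.

Finally, $\alpha_0$ and $\sum_k\alpha_k^2$ are $\mathcal O(1/m)$, and $\sum_k\alpha_k^3=\mathcal O(1/m^2)$. Thus (10) and (22) hold when $m$ is a large enough multiple of $p$. ∎

## VII. Conclusions

The guarantees of [1] follow from one stability inequality for the communication dynamics and one descent inequality for the network average. The first holds for arbitrary inputs, so compression and gradient estimation can be analyzed separately. The argument does not use the ability of the dual variable to cancel heterogeneity. That ability matters for exact gradients with a fixed stepsize, but the two-point rates proved here do not need it.

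## Appendix: The Parameter Ranges of [1]

The symbols $\varepsilon_j$, $\tilde\varepsilon_{12}$, $a_j$, and $\tilde a_{10}$ are those of [1, Appendix A], where our $c$ is called $c_1$. Write $\rho=\rho(L)$ and $\rho_2=\rho_2(L)$. Each theorem of [1] imposes (7) and conditions implying

$$
\epsilon_1>\max\Big\{\frac{13}{2\rho_2},\rho_2\Big\},\quad
\varepsilon_4\epsilon_2<\varepsilon_3,\quad
\varepsilon_{13}\epsilon_2+\varepsilon_{14}\epsilon_2^2<c(1+2c),\quad
\gamma_0\ge\varepsilon_0 .
$$

Dropping terms in the definitions of these constants, and using $\epsilon_1>\rho_2$, gives

$$
\begin{gathered}
\varepsilon_3\le\tfrac12\rho_2\epsilon_1,\qquad
\varepsilon_4\ge(7+4/c)\rho^2\epsilon_1^2,\qquad
\varepsilon_{13}\ge\tfrac12\delta_0\rho\epsilon_1,\qquad
\varepsilon_{14}\ge0,\\
\varepsilon_0\ge\max\{4p\eta^2\ell\epsilon_2,\ 9\sqrt p\,\eta\ell\},\qquad
0<a_1\le h/4,\qquad
\varepsilon_{12},\tilde\varepsilon_{12}\ge2\ell^2/b .
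\end{gathered}
$$

**(i) Condition (9).** We have $\epsilon_1\rho_2>13/2$ and $\epsilon_1^2>13/2$, so $h/b=\epsilon_1^2\rho_2>16$. The two conditions on $\epsilon_2$ give

$$
H\le\frac{\rho_2}\rho\cdot\frac c{8+14c},\qquad\delta_0H\le2c(1+2c).
$$

Hence $5H\le c$ and $\delta_0H^2\le c^2(1+2c)/(4+7c)\le c^2/3$. Also, $\lambda\le24/5$.

**(ii) Condition (10).** The stepsizes are nonincreasing. From $\alpha_0\le\epsilon_2/\varepsilon_0$ and $\epsilon_2<2h/13$, we get $\alpha_0\le\bar\alpha$.

**(iii) Condition (20).** By their definitions,

$$
a_{10},\ \tilde a_{10}\ \ge\ \frac{16\eta^2\ell^3\min\{\varepsilon_{12},\tilde\varepsilon_{12}\}}{a_1}\ \ge\ \frac{2048\,\eta^2\ell^5}{h^2}.
$$

Theorem 1 of [1] requires $T\ge n^3\tilde a_{10}^2/p$. Together with (ii), this gives (20) with $\kappa=\ell^{-5}$.

**(iv) Condition (22).** The lower bounds on $T$ in [1, Theorem 2] and on $m$ in [1, Theorem 3] give

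$$
\alpha_0\le a_1,\qquad
\sum_{k<T}\alpha_k^2\le\frac n{32p\eta^2\ell^2},\qquad
\sum_{k<T}\alpha_k^3\le\frac1{4p\min\{a_{10},\tilde a_{10}\}}.
$$

In the second case, we used $\sum_{k\ge0}(k+m)^{-s}\le(m-1)^{1-s}/(s-1)$. Therefore $\sum_{k<T}\tau_k\le1+\ell^{-2}$ and $(2+\lambda)\alpha_0\le2h$, so (22) holds with $\kappa=2+\ell^{-2}$.
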